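\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Sample Bound for\\ Robust Kernel Hyperparameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Meyer and Musco (2020) says that $O(s\log(sQ/\delta))$ adversarially corrupted samples suffice to select one of $Q$ shift-invariant kernels of statistical dimension at most $s$, and to fit it to within a factor $9+8/\delta$ of the best ridge regression cost. Their argument depends on operator column subset selection, inequalities for Fourier-sparse functions, and an operator Bernstein inequality. We give a short, self-contained proof that imports none of these. It rests on one explicit filter and one lower-tail estimate. With Chebyshev sampling we obtain the stated constant and the stated sample count. The same proof covers the original sampling distribution, with an additional factor $\log s$ that the original argument also incurs. We show separately that the stated count is false for that distribution.
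\end{abstract}

\section{Introduction}

Kernel ridge regression is a standard way to reconstruct a signal from a few of its values. Its accuracy depends on the kernel, so in practice the kernel is chosen from a family, using the same observations that are used for the fit. Meyer and Musco \cite{MM20} asked how many additional observations this choice requires when the noise is arbitrary. The core of their work is the following problem, whose notation is defined in Section~\ref{sec:prelim}.

\begin{problem}\label{prob:main}
A square-integrable signal $y$ and noise function $z$ are fixed on $[0,T]$. We are given $\eps>0$ and a set $\cU$ of $Q$ spectral measures, and we may query $b=y+z$ at $n$ times. Find $\tilde\mu\in\cU$ and $\tilde g\in L_2(\tilde\mu)$ for which the cost
\[
\cL(\mu,g):=\|\cF_\mu^*g-b\|_T^2+\eps\|g\|_\mu^2
\]
is within a constant factor of $\OPT:=\min_{\mu\in\cU}\min_{g\in L_2(\mu)}\cL(\mu,g)$.
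\end{problem}

If $y=\cF_\mu^*h$ for some $\mu\in\cU$, then $\OPT\le\|z\|_T^2+\eps\|h\|_\mu^2$. A solution therefore competes with the kernel that represents $y$ most cheaply. Theorem~1 of \cite{MM20} states that minimizing a sampled version of $\cL$ solves Problem~\ref{prob:main}, with $n$ only logarithmic in $Q$. Our aim is to prove that theorem from textbook facts.

\subsection{Prior work}

The only earlier proof we know is the one in \cite{MM20}, which follows an argument of Eldar, Li, Musco and Musco \cite{ELMM20}. It concatenates the Fourier operators of every pair of kernels and proves a two-sided spectral approximation for each concatenation. Most of the difficulty lies in two results imported from Avron et al.\ \cite{AKM19}. One is an operator sampling lemma based on Minsker's Bernstein inequality \cite{Min17}. The other is a bound on the ridge leverage function that holds for all kernels. That bound is proved by extending deterministic column subset selection to continuous operators, passing to a Fourier-sparse function, and applying inequalities from \cite{CKPS16,CP19}.

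For $k$-sparse Fourier sums, the leverage bounds that we know of integrate to $O(k\log k)$, and Erd\'elyi, Musco and Musco \cite{EMM20} ask whether the logarithm is needed. Recently, Zhang \cite{Zha26} used one-sided filters, which remove one frequency at a time, to obtain sharp extrapolation bounds for such sums. Cai, Chen, Shao and Wang \cite{CCSW26} learn them from nearly linearly many samples. These recent results concern sparse or multiband signals, rather than general kernels.

We keep three ideas from \cite{MM20}: comparing kernels two at a time, merging two spectral measures into one (an instance of Aronszajn's sum of kernels \cite{Aro50}), and applying Markov's inequality at the optimum. Other borrowed ideas are credited where they are used.

\subsection{Contributions}

Theorem~\ref{thm:main} recovers the guarantee of \cite{MM20} for the same estimator, with the same factor $9+8/\delta$. The proof is simpler in two ways.

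\begin{itemize}
\item We bound the leverage function directly, using a filter written down from the eigenfunctions of the kernel. There is no subset selection, and no fact about Fourier-sparse functions is needed. The resulting bound integrates to $O(s)$ rather than $O(s\log s)$. We have not found this bound in the literature.
\item We need only a lower bound on the sampled norm, and only for $Q$ ordinary kernels. Concatenated operators and two-sided approximations disappear, and the concentration step is a short trace calculation.
\end{itemize}

The entire proof consists of Section~\ref{sec:main} and Appendices~\ref{app:pointwise} and~\ref{app:sampling}. Section~\ref{sec:dist} and Appendix~\ref{app:counter} are independent of it. They explain why the sample count stated in \cite{MM20} requires a change of sampling distribution.

\section{Preliminaries}\label{sec:prelim}

Rescaling time by $1/T$ and frequency by $T$ changes neither costs nor statistical dimensions. We therefore take $T=1$ and write $\|f\|_T^2=\int_0^1|f|^2$. The semidefinite order is denoted by $\preceq$.

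\subsection{Kernels and Statistical Dimension}

A spectral measure $\mu$ is a finite, nonzero, positive Borel measure on $\R$. This includes the scaled PDFs of \cite{MM20}. With $e_\xi(t)=e^{2\pi i\xi t}$, define
\[
\cF_\mu^*g=\int g(\xi)e_\xi\,d\mu(\xi),\qquad
\|g\|_\mu^2=\int|g|^2d\mu,\qquad
\cK_\mu=\int e_\xi e_\xi^*\,d\mu(\xi).
\]
The kernel operator $\cK_\mu$ is positive and trace class on $L_2[0,1]$. Its statistical dimension is
\[
s_\mu=\tr\big(\cK_\mu(\cK_\mu+\eps I)^{-1}\big).
\]

\subsection{Sampling Distributions}

The \emph{Chebyshev distribution} has density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. For $\alpha\ge2$, the \emph{universal distribution} of \cite{AKM19,MM20} has density proportional to
\[
\tilde\tau_\alpha(t)=
\begin{cases}
\alpha/\min\{t,1-t\}&\text{if }\min\{t,1-t\}\ge\alpha^{-6},\\
\alpha^6&\text{otherwise.}
\end{cases}
\]
The integral of $\tilde\tau_\alpha$ is $\Theta(\alpha\log\alpha)$.

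\subsection{Filters and Classical Tools}

Our Fourier convention is $\hat h(\xi)=\int h(x)e^{2\pi i\xi x}dx$. For a bounded interval $J\ni0$, a \emph{filter on $J$} is a function $1-\hat h$, where $h\in L_2(\R)$ vanishes outside $J$. Its complex conjugate is a filter on $-J$. Its product with a filter on $J'$ is a filter on $J+J'$.

Besides Plancherel's theorem and the min--max principle, we use two classical results.
\begin{itemize}
\item \emph{Paley--Wiener} \cite[Ch.~19]{Rud87}. Let $H^2$ be the space of analytic functions on the upper half-plane whose $L_2$ norms on horizontal lines are bounded. Then $H^2=\{\hat h:h\in L_2[0,\infty)\}$, and the boundary values are the $L_2$ Fourier transforms.
\item \emph{Golden--Thompson} \cite[Ch.~IX]{Bha97}. Hermitian matrices satisfy $\tr e^{Y+Z}\le\tr(e^Ye^Z)$.
\end{itemize}

\section{Technical Overview}

We analyze the estimator of \cite{MM20}, which accepts any sampling function $p$.

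\begin{algo}[Sample and fit]\label{alg:main}
The input is $\cU$, $\eps$, $n$, and a positive function $p$ with $P=\int_0^1p<\infty$.
\begin{enumerate}
\item Draw $t_1,\dots,t_n$ independently with density $p/P$.
\item Set $v_i=\sqrt{P/(n\,p(t_i))}$, and write $\|f\|_n^2=\sum_iv_i^2|f(t_i)|^2$.
\item Return any minimizer $(\tilde\mu,\tilde g)$ of $\cL_n(\mu,g):=\|\cF_\mu^*g-b\|_n^2+\eps\|g\|_\mu^2$ over $\mu\in\cU$ and $g\in L_2(\mu)$.
\end{enumerate}
\end{algo}

The weights ensure that $\E\|f\|_n^2=\|f\|_T^2$ for each fixed $f$. Step~3 is ordinary kernel ridge regression. Indeed, projecting $g$ onto the span of the functions $e^{-2\pi i\xi t_j}$ preserves the sampled values of $\cF_\mu^*g$ and does not increase its norm. For $g=\sum_jv_jx_je^{-2\pi i\xi t_j}$ with $x\in\mathbb C^n$, we have
\[
\cL_n(\mu,g)=\|K_\mu x-\bar y\|_2^2+\eps x^*K_\mu x,\qquad
[K_\mu]_{jl}=v_jv_l\int e^{2\pi i\xi(t_j-t_l)}d\mu,\qquad \bar y_j=v_jb(t_j).
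\]
This is the matrix form used in \cite{MM20}. For real kernels and data, $x$ may be taken real.

The estimator can only be misled badly by a function that is large on $[0,1]$, small on the samples, and cheap to represent. We rule out such functions in two steps. First, a cheap function cannot have tall spikes.

\begin{lemma}[Pointwise bound]\label{lem:pointwise}
Suppose $s_\mu\le s$. For all $g\in L_2(\mu)$ and $t\in(0,1)$, the function $f=\cF_\mu^*g$ satisfies
\[
|f(t)|^2\le\tau_s(t)\big(\|f\|_T^2+\eps\|g\|_\mu^2\big),\qquad
\tau_s(t):=\min\Big\{\frac{32s}{\sqrt{t(1-t)}},\ (1+64s)^2\Big\}.
\]
\end{lemma}

Appendix~\ref{app:pointwise} proves this by predicting $f(t)$ from the other values of $f$ on $[0,1]$. The predictor comes from a filter that is small where $\mu$ has mass and is close to $1$ at most other frequencies. Second, functions without tall spikes cannot avoid a random sample.

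\begin{lemma}[One-sided sampling]\label{lem:sampling}
Suppose $s_\mu\le s$, $p\ge\tau_s$ and $n\ge192P$. With probability at least $1-Pe^{-n/(128P)}$,
\[
\|\cF_\mu^*g\|_T^2\le\tfrac43\|\cF_\mu^*g\|_n^2+\eps\|g\|_\mu^2\qquad\text{for all }g\in L_2(\mu).
\]
\end{lemma}

Appendix~\ref{app:sampling} deduces this from Lemma~\ref{lem:pointwise}. We apply it to the difference between the fitted function and the optimal one.

\section{Selecting Among Finitely Many Kernels}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $|\cU|=Q$, $s=\max_{\mu\in\cU}s_\mu$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} with $p\ge\tau_{2s}$ and $n\ge128P\log(5+4PQ/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cL(\tilde\mu,\tilde g)\le(9+8/\delta)\,\OPT.
\end{equation}
In particular, it suffices to take
\begin{enumerate}
\item[(a)] $O\big(s\log(2+sQ/\delta)\big)$ samples from the Chebyshev distribution, or
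\item[(b)] $O\big(\alpha\log\alpha\cdot\log(\alpha Q/\delta)\big)$ samples from the universal distribution, for any $\alpha\ge\max\{2,64s\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a minimizer $(\mu_0,g_0)$ of $\cL$. For $\mu\in\cU$, the measure $\nu=\mu+\mu_0$ has $\cK_\nu=\cK_\mu+\cK_{\mu_0}$. Inversion reverses the semidefinite order, so
\[
s_\nu=\tr\big(\cK_\mu(\cK_\nu+\eps I)^{-1}\big)+\tr\big(\cK_{\mu_0}(\cK_\nu+\eps I)^{-1}\big)\le s_\mu+s_{\mu_0}\le2s.
\]
By a union bound, the conclusion of Lemma~\ref{lem:sampling} holds for all $Q$ of these measures, except with probability $\delta/4$. By Markov's inequality, $\cL_n(\mu_0,g_0)\le\frac4{3\delta}\OPT$, except with probability $3\delta/4$. Assume that both events hold.

Write $\tilde f=\cF_{\tilde\mu}^*\tilde g$ and $f_0=\cF_{\mu_0}^*g_0$. Take $\nu=\tilde\mu+\mu_0$, $\theta=d\tilde\mu/d\nu\in[0,1]$ and $g=\theta\tilde g-(1-\theta)g_0$. Then $\cF_\nu^*g=\tilde f-f_0$, and convexity gives $\|g\|_\nu^2\le\|\tilde g\|_{\tilde\mu}^2+\|g_0\|_{\mu_0}^2$. Hence
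\begin{align*}
\|\tilde f-f_0\|_T^2+\eps\|\tilde g\|_{\tilde\mu}^2
&\le\tfrac43\|\tilde f-f_0\|_n^2+2\eps\|\tilde g\|_{\tilde\mu}^2+\eps\|g_0\|_{\mu_0}^2\\
&\le\tfrac83\big(\cL_n(\tilde\mu,\tilde g)+\cL_n(\mu_0,g_0)\big)
\le\tfrac{16}3\cL_n(\mu_0,g_0)\le\tfrac{64}{9\delta}\OPT.
\end{align*}
Since $\|\tilde f-b\|_T^2\le9\|f_0-b\|_T^2+\frac98\|\tilde f-f_0\|_T^2$, we obtain \eqref{eq:main}.

For (a), take $p(t)=64s/\sqrt{t(1-t)}$, so that $P=64\pi s$. For (b), take $p=\tilde\tau_\alpha$. This dominates $\tau_{2s}$ because $\min\{t,1-t\}\le\sqrt{t(1-t)}$ and $1+128s\le1+2\alpha\le\alpha^3$.
\end{proof}

\section{The Choice of Sampling Distribution}\label{sec:dist}

Part (a) is the sample count stated in Theorem~1 of \cite{MM20}; the added $2$ only keeps the logarithm positive for small $s$. That paper intends the samples to come from the universal distribution with $\alpha=\Theta(s)$. However, the spectral approximation theorem in its Appendix~C.2 has a further factor $\log s$, which comes from the integral of $\tilde\tau_\alpha$ and is dropped in the final statement. Part (b) is thus the count that its argument supports. No other argument can give the smaller count for that distribution.

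\begin{proposition}\label{prop:counter}
Fix $C\ge1$. For every sufficiently large odd $k$ and every $\alpha\ge\sqrt k$, there are an instance of Problem~\ref{prob:main} with bounded PDFs and $k-1<s<k$, and an integer $n\ge Ck\log(2kQ)$, with the following property. Algorithm~\ref{alg:main} with $p=\tilde\tau_\alpha$ violates \eqref{eq:main} for $\delta=\frac12$ with probability greater than $\frac12$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The universal distribution spends most of its samples near the endpoints, where they receive little weight. A large family can then contain a kernel with a spike that fits the noise and misses the other heavily weighted samples.

\section{Conclusion}

The logarithmic cost of kernel selection follows from a pointwise bound for a single kernel and a one-sided sampling inequality. The discretization of Spectral Mixture hyperparameters in \cite{MM20} does not involve the samples, so it can be combined with Theorem~\ref{thm:main} as before.

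Lemma~\ref{lem:pointwise} also says something about the sparse functions that our proof avoids. Taking $\mu$ to have $k$ atoms and letting $\eps\to0$ gives $|f(t)|^2\le32k\|f\|_T^2/\sqrt{t(1-t)}$ for every $k$-sparse Fourier sum with real frequencies. This closes the logarithmic gap raised in \cite{EMM20} for the uniform density. We have not addressed the question from \cite{MM20} of whether the term $1/\delta$ in \eqref{eq:main} can be removed.

\appendix

\section{The Pointwise Bound}\label{app:pointwise}

\subsection{A Scaling Property of the Poisson Kernel}

Let $\kappa_\eta(\xi)=4\eta/(\eta^2+16\pi^2\xi^2)$ be the Fourier transform of $e^{-\eta|x|/2}$. This is the Poisson kernel at height $\eta/4\pi$. It is a probability density bounded by $4/\eta$. The following claim is a relative of the square-root estimate for the mean modulus of a singular inner function (see \cite{Ahe79}). We prove it with the standard coverage formula for a Poisson process.

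\begin{claim}\label{clm:sqrt}
Let $u\ge0$ be integrable, and put $\Phi(\eta)=\int_\R(1-e^{-\kappa_\eta*u})\,d\xi$. Then $\Phi(r^2\eta)\le r\,\Phi(\eta)$ for all $r\ge1$ and $\eta>0$.
\end{claim}

\begin{proof}
Take a Poisson process on $\R\times(0,\infty)$ with intensity $u(c)\,dc\,dw$. To each of its points $(c,w)$, attach the interval $\{\xi:\kappa_\eta(\xi-c)>w\}$, which is centered at $c$. Almost surely only finitely many are nonempty. Let $S_\eta$ be their union. The number of intervals containing $\xi$ is Poisson with mean $(\kappa_\eta*u)(\xi)$, so $\E|S_\eta|=\Phi(\eta)$.

Since $\kappa_{r^2\eta}(r\xi)\le\kappa_\eta(\xi)$, each interval at level $r^2\eta$ lies in the $r$-fold dilation, about its center, of the corresponding interval at level $\eta$. That dilation lies in the $r$-fold dilation of the component of $S_\eta$ containing the interval. Summing over components gives $|S_{r^2\eta}|\le r|S_\eta|$.
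\end{proof}

\subsection{Proof of Lemma~\ref{lem:pointwise}}

Bounding an exponential sum with a filter that annihilates its frequencies goes back to Tur\'an; see also \cite{CKPS16,Zha26}. Step~1 below can be viewed as a regularized, frequency-domain form of Borwein and Erd\'elyi's averaging over shifts \cite{BE95}. Step~2 is the classical spectral factorization of Fej\'er--Riesz, Akhiezer and Krein, which we derive for completeness.

\paragraph{Step 1: A filter that suppresses $\mu$.}
Let $\phi_j$ be an orthonormal eigenbasis of the compression of $\cK_\mu$ to $L_2[0,\frac12]$, with eigenvalues $\lambda_j\ge0$. Put $a_j(\xi)=|\int_0^{1/2}\overline{\phi_j}\,e_\xi|^2$. By Parseval, Plancherel and the definition of $\cK_\mu$, respectively,
\[
\sum_ja_j(\xi)=\tfrac12,\qquad\int a_j\,d\xi=1,\qquad\int a_j\,d\mu=\lambda_j.
\]
Define
\[
W:=2\sum_j\frac{\eps}{\lambda_j+\eps}\,a_j=1-2\sum_j\frac{\lambda_j}{\lambda_j+\eps}\,a_j.
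\]
Then $\eps/(\|\cK_\mu\|+\eps)\le W\le1$, and
\begin{equation}\label{eq:sigma}
\int(1-W)\,d\xi=\frac1\eps\int W\,d\mu=2\sum_j\frac{\lambda_j}{\lambda_j+\eps}=:\sigma\le2s.
\end{equation}
The last inequality holds because compression does not increase eigenvalues. Each $a_j$ is the transform of an autocorrelation of $\phi_j$, which is bounded by $1$ and supported in $[-\frac12,\frac12]$. So $W$ is a filter on $[-\frac12,\frac12]$.

\paragraph{Step 2: Making the filter one-sided.}
The function $u=-\log W$ is nonnegative, bounded and integrable, so $u=\hat\ell$ for some $\ell\in L_2(\R)$. Let $\Psi\in H^2$ be the transform of $\ell\,\mathbf 1_{[0,\infty)}$, and set $A=e^{-\Psi}$. As $u$ is real, $2\re\Psi(\xi+i\eta/4\pi)=(\kappa_\eta*u)(\xi)$. Thus
\begin{equation}\label{eq:modulus}
|A(\xi+i\eta/4\pi)|^2=e^{-(\kappa_\eta*u)(\xi)},\qquad |A|^2=W\ \text{ a.e.\ on }\R.
\end{equation}
Since $\re\Psi$ is bounded, $|A^{\pm1}-1|\le\text{const}\cdot|\Psi|$, and so $A^{\pm1}-1\in H^2$. In particular, $A=1-\hat h$ with $h$ supported in $[0,\infty)$. On $\R$ we also have $A=W\cdot\overline{A^{-1}}$. The inverse transforms of these two factors are supported in $[-\frac12,\frac12]$ and $(-\infty,0]$, so $h$ vanishes beyond $\frac12$. Therefore $A$ is a filter on $[0,\frac12]$, and by continuity $|A|^2=W$ everywhere on $\R$.

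\paragraph{Step 3: Bounding the tail of $h$.}
Let $\Phi$ be as in Claim~\ref{clm:sqrt}. By \eqref{eq:modulus}, its integrand is $2\re(\kappa_\eta*\hat h)-|\kappa_\eta*\hat h|^2$. The function $2\re\hat h=1-W+|\hat h|^2$ is integrable with integral $\sigma+\|h\|_2^2$, and convolution with $\kappa_\eta$ preserves this integral. By Plancherel,
\[
\Phi(\eta)=\sigma+D(\eta),\qquad D(\eta):=\int_0^{1/2}(1-e^{-\eta x})|h(x)|^2dx.
\]
For $x\in[0,\frac12]$, the number $w=e^{-x/4}$ is at least $\frac78$, so $1-w^4\ge3(1-w)$. Thus $D(1)\ge3D(\frac14)$, and Claim~\ref{clm:sqrt} gives
\[
\sigma+D(1)=\Phi(1)\le2\Phi(\tfrac14)\le2\sigma+\tfrac23D(1).
\]
Hence $\Phi(1)\le4\sigma$. Applying the claim again,
\begin{equation}\label{eq:growth}
\Phi(\eta)\le4\sigma\sqrt\eta\le8s\sqrt\eta\qquad(\eta\ge1).
\end{equation}
This also yields a uniform bound. Let $m=\int u$. At $\eta=\max\{1,4m\}$ we have $\kappa_\eta*u\le1$, so $m/2\le\Phi(\eta)\le8s\max\{1,2\sqrt m\}$. Consequently
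\begin{equation}\label{eq:cap}
\Phi(\eta)\le m\le\max\{16s,\,1024s^2\}\qquad(\eta>0).
\end{equation}

\paragraph{Step 4: Predicting $f(t)$.}
Replacing $g$ by $\bar g\,e^{-2\pi i\xi}$ replaces $f(t)$ by $\overline{f(1-t)}$, so we may assume $t\le\frac12$. Let $B$ be the filter on $[0,t]$ obtained from $A$ by multiplying $h(x)$ by $\max\{0,1-|x|/t\}$. It is the convolution of $A$ with a Fej\'er kernel, which is a probability density, so $|B|\le1$.

The product $G=A\overline B=1-\hat q$ is a filter on $[-t,\frac12]$ with $|G|^2\le W$. Since $1-G=(1-W)+A\,\overline{(A-B)}$, Plancherel and \eqref{eq:sigma} give
\[
\|q\|_2^2\le2\sigma+2\int\min\{1,x/t\}^2|h(x)|^2dx\le2\sigma+4D(1/t).
\]
Inserting $1=\hat q+G$ into the definition of $f(t)$, we get
\[
f(t)=\int_{-t}^{1/2}q(x)f(t+x)\,dx+\int G(\xi)g(\xi)e^{2\pi i\xi t}d\mu(\xi).
\]
Here $t+x$ stays in $[0,1]$. By Cauchy--Schwarz and \eqref{eq:sigma},
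\[
|f(t)|^2\le\Big(\|q\|_2^2+\frac1\eps\int W\,d\mu\Big)\big(\|f\|_T^2+\eps\|g\|_\mu^2\big)
\le4\Phi(1/t)\big(\|f\|_T^2+\eps\|g\|_\mu^2\big).
\]
Finally, \eqref{eq:growth} and \eqref{eq:cap} show that $4\Phi(1/t)\le\tau_s(t)$. \qed

\section{The One-Sided Sampling Bound}\label{app:sampling}

We use the trace method of Ahlswede and Winter \cite{AW02}. The test function $e^x-1-x$, which removes the ambient dimension, is from \cite{HKZ12,Min17}.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Write $f=\cF_\mu^*g$. First restrict $g$ to a finite-dimensional subspace of $L_2(\mu)$, with the inner product given by $\langle g,g\rangle=\|f\|_T^2+\eps\|g\|_\mu^2$. Define Hermitian operators $X_i$ by $\langle g,X_ig\rangle=|f(t_i)|^2/p(t_i)$. Each has rank at most one, and $0\preceq X_i\preceq I$ by Lemma~\ref{lem:pointwise}. Their mean $M$ satisfies $\langle g,Mg\rangle=\|f\|_T^2/P$ and $\tr M\le1$.

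Put $Z_i=\frac18(\frac78M-X_i)$ and $Y=\sum_{i=1}^nZ_i$. Then $\|Z_i\|\le1$, and
\[
\E Z_i=-\tfrac1{64}M,\qquad \E Z_i^2=\tfrac1{64}\big(\E X_i^2-\tfrac{63}{64}M^2\big)\preceq\tfrac1{64}M.
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{Z_i}\preceq I$. Using Golden--Thompson and independence to remove one summand at a time gives $\E\tr e^Y\le\tr I$. So, with $r=n/(64P)\ge3$,
\[
\E\tr(e^Y-I-Y)\le-\E\tr Y\le n/64=Pr.
\]
The function $e^x-1-x$ is nonnegative, and it is at least $re^{r/2}$ when $x\ge r\ge3$. By Markov's inequality, $Y\preceq rI$ except with probability $Pe^{-r/2}$. After division by $r$, the inequality $Y\preceq rI$ reads
\[
7\|f\|_T^2-8\|f\|_n^2\le\|f\|_T^2+\eps\|g\|_\mu^2,
\]
which implies the desired bound on the subspace.

Now take an increasing sequence of such subspaces whose union is dense in $L_2(\mu)$. The events on which the bound fails are increasing, so their union has probability at most $Pe^{-r/2}$. Both sides of the bound are continuous in $g$, so outside this union it holds on all of $L_2(\mu)$.
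\end{proof}

\section{A Hard Instance for the Universal Distribution}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Choose $\gamma\in(0,1/144)$ small in terms of $C$, put $\beta=\gamma/3000$, and then take $k$ large. Set $a=\gamma/k$, $\eps=a/(100k)$ and $S=[\frac12,\frac12+a]$. Let $y=0$ and $z=b=\mathbf 1_S$. Taking $g=0$ shows that $\OPT\le a$ for any family of kernels.

On the circle $[-\frac12,\frac12]$, let $\varphi(\theta)=\frac1k\sum_{|l|<k/2}e^{2\pi il\theta}$. Then
\[
|\varphi(\theta)-1|\le\pi k|\theta|,\qquad|\varphi(\theta)|\le\frac1{2k|\theta|},\qquad\int|\varphi|^2=\frac1k.
\]
Define an arc $J(t)$ to be $\{|\theta|<1/(100k)\}$ for $t\in S$, to be $\{|\theta|>1/(\beta k)\}$ for $t\in[\beta,1-\beta]\setminus S$, and to be the whole circle otherwise. Let $R(t)$ be the average of $|\varphi(\theta)-b(t)|^2$ over $\theta\in J(t)$. In the three cases, $R(t)$ is at most $1/1000$, $\beta/k$ and $1/k$. Hence $\int_0^1R\le a/500$.

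The sampling density is $O(1/\log k)$ on $S$ and $O(1/(\beta\log k))$ on $[\beta,1-\beta]$. By our choice of $\gamma$ and $k$,
\[
\E\log\frac1{|J(t_i)|}=O\Big(\frac\gamma k+\frac1{\beta^2k\log k}\Big)<\frac1{4Ck}.
\]
By the law of large numbers, with probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:lln}
\sum_{t_i\in S}v_i^2>\frac a2,\qquad\sum_iv_i^2R(t_i)<\frac a{20},\qquad\prod_i|J(t_i)|>e^{-n/(4Ck)}.
\end{equation}

\emph{Independent phases.} Set $Q=\lceil e^{n/(2Ck)}\rceil$, so that $n\ge Ck\log(2kQ)$ for large $n$. For now, let $\theta_{ij}$, for $i\le n$ and $j\le Q$, be uniform on the circle and independent of each other and of the times. Call $j$ \emph{good} if
\[
\sum_iv_i^2|\varphi(\theta_{ij})-b(t_i)|^2<a/10.
\]
Fix times satisfying \eqref{eq:lln}. Conditioning on $\theta_{ij}\in J(t_i)$ for all $i$, and applying Markov's inequality, shows that $j$ is good with probability at least $\frac12e^{-n/(4Ck)}$. These events are independent across $j$. We can therefore fix $n$ so that, with probability greater than $0.9$, \eqref{eq:lln} holds and some $j$ is good.

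\emph{The kernels.} Now take $\theta_{ij}=N^jt_i\bmod1$ for an integer $N$. As $N\to\infty$, the joint law of the times and phases converges weakly to the law above. This follows by applying the Riemann--Lebesgue lemma to its Fourier coefficients. Our event is open once we exclude the finitely many times at which $p$, $b$ or $J$ jumps. It therefore still has probability greater than $0.9$ for some large $N$.

Let $\mu_j$ be uniform on $\{lN^j:|l|<k/2\}$. Then $s_{\mu_j}=k/(1+k\eps)\in(k-1,k)$ and $[\cF_{\mu_j}^*1](t)=\varphi(N^jt)$. On our event, the minimum of $\cL_n$ is less than $a/10+\eps<a/8$. By \eqref{eq:lln}, any fit $f=\cF_{\mu_j}^*g$ with sampled cost below $a/8$ has $|f(t_i)|>\frac12$ at some $t_i\in S$. Since $f$ is a combination of $k$ orthonormal exponentials, Cauchy--Schwarz gives $\|f\|_T^2>1/(4k)>36a$. Thus
\[
\|f-b\|_T^2>25a\ge25\,\OPT,
\]
which violates \eqref{eq:main} for $\delta=\frac12$.

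\emph{Bounded PDFs.} Spread each atom uniformly over a centered interval of width $w$. As $w\to0$, the kernels converge uniformly on $[-1,1]$ and their operators converge in trace norm. So the statistical dimensions converge. Since $\eps>0$, for each sample and each $j$, the fitted function and its sampled cost also converge. The inequalities above are strict and apply to every $j$ whose sampled cost is below $a/8$. By Fatou's lemma, the failure probability exceeds $\frac12$ for all small $w$.
\end{proof}

\end{document}
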